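# Mode Condensation in Deep Networks with Reused Orthogonal Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Critical tanh networks built from independent Haar-orthogonal layers have finite-width fluctuations that saturate with depth. We ask what happens when finitely many such layers are sampled and then reused periodically. For bias-free networks at initialization, with any fixed width $n$ and period, we prove that the rescaled signal from almost every input condenses at infinite depth onto a set of eigenmodes. The set is selected by a competition that is exactly neutral on average. We then count these attractors as $n\to\infty$ with the period fixed. With probability tending to one, the largest contains only $(1+o(1))\log n/(2\theta)\approx1.286\log n$ of the roughly $n/2$ modes, and there are $\exp[(1+o(1))\log^2n/(16\theta)]$ attractors in all. Here $\theta=\frac92-2\sqrt5+\frac14\log(2+\sqrt5)$, whatever the period. Consequently, all but $O(\log n)$ singular values of the input-output Jacobian become negligible relative to the largest. The condensation is slow, and the depth limit is taken first.

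## 1 Introduction

In a critical multi-layer perceptron of depth $L$ and width $n$, Gaussian weights produce fluctuations of relative size $L/n$ [1]. Orthogonal weights behave better. They can keep the Jacobian of a tanh network well conditioned [2], and Day, Kahn and Roberts [3] found that they make the normalized four-point vertex independent of depth. Those authors also observed saturation in the correlators of the neural tangent kernel, which Guillen and Gerken [4] later derived from layer-wise recursions. These results suggest that orthogonal tanh networks have no depth cutoff.

The calculations in Refs. [3,4] use two properties of the weights: each layer is orthogonal, and each is sampled afresh. How much does the second property matter? Sampling an orthogonal matrix has cubic cost, as Ref. [3] points out, so one might sample $T$ matrices and cycle through them. For $T=1$ this gives a recurrent network with no external drive. Reuse has no effect on the norms or singular values of a linear network, and a critical tanh network becomes more nearly linear with every layer.

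In this paper, we show that reuse with any fixed period nevertheless causes a collapse at infinite depth. The product of the weights over one period splits $\mathbb R^n$ into about $n/2$ modes, which compete through the cubic term of tanh. The mean competition matrix has all entries equal to one, so its fluctuations alone choose the winners. We prove that, for almost every input to a bias-free critical network, only a *stable set* of modes survives (Theorem 1). We then find the largest size and the number of stable sets as $n\to\infty$, with sharp constants that do not depend on $T$ (Theorem 5). All results concern the network at initialization.

The paper is arranged as follows. Sec. 2 defines the modes and the competition matrix. Sec. 3 solves the large-depth dynamics at fixed width. Sec. 4 compares the competition matrix with a Gaussian matrix, accurately enough to handle very rare events. Sec. 5 counts the attractors and discusses related work, and Sec. 6 concludes. Two appendices contain a random-matrix estimate and the evaluation of $\theta$.

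## 2 Notation and preliminaries

Fix $n\ge2$ and a period $T\ge1$. Let $O_1,\dots,O_T$ be independent Haar matrices in $O(n)$, and set $O_{\ell+T}=O_\ell$. The network is

$$z^{(1)}=W^{(1)}x,\qquad z^{(\ell+1)}=W^{(\ell+1)}\tanh z^{(\ell)},\qquad W^{(\ell)}=\sqrt{C_W}\,O_\ell. \tag{2.1}$$

It is critical when $C_W=1$. Put $R_\ell=O_\ell\cdots O_1$, $R_0=\mathbb I$ and $U=R_T$, so that $R_{qT+t}=R_tU^q$. The co-rotating preactivations $y_\ell=R_\ell^\top z^{(\ell)}$ obey

$$y_{\ell+1}=\sqrt{C_W}\,R_\ell^\top\tanh(R_\ell y_\ell). \tag{2.2}$$

By conjugation invariance, we may write $U=Q\Lambda Q^\top$, where $Q$ is Haar and independent of the block-diagonal matrix $\Lambda$. The Weyl integration formula shows that, almost surely, the eigenvalues $\pm1$ are at most simple and the rotation angles, together with $\pi$, are rationally independent. We condition on such a $\Lambda$.

The blocks define $m=n/2+O(1)$ invariant subspaces, which we call *modes*. At most two are lines and the rest are planes. Mode $k$ has dimension $d_k$, orthogonal projector $P_k$ and energy $I_k(y)=\|P_ky\|^2$.

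The matrices $Q_t=R_tQ$, for $0\le t<T$, are independent and Haar. Write $a\in k$ when column $a$ belongs to mode $k$, and let $N=nT$. The *competition matrix* is

$$M_{kj}=\frac{n+2}{n}\,\frac{\gamma_{kj}}{N}\sum_{t,i}\xi_k(t,i)\,\xi_j(t,i),\qquad \xi_k(t,i)=\frac n{d_k}\sum_{a\in k}(Q_t)_{ia}^2, \tag{2.3}$$

where $\gamma_{kk}=d_k/(d_k+2)$ and $\gamma_{kj}=1$ for $k\ne j$. The fourth moments of the uniform distribution on the sphere give $\mathbb EM_{kj}=1$ for all $k,j$.

For a nonempty set $S$ of modes, let $M_S$ be the principal block. Let $I^S$ equal $M_S^{-1}\mathbf 1$ on $S$ and zero elsewhere. We call $S$ *stable* if

$$M_S\text{ is positive definite},\qquad I^S_k>0\ \ (k\in S),\qquad (MI^S)_k>1\ \ (k\notin S). \tag{2.4}$$

The associated attractor is $\mathcal T_S=\{w:I(w)=I^S\}$. It is a torus, or a finite union of tori if $S$ contains a line, and we count it once.

Almost surely, for all $S$ and $k\notin S$,

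$$\det M_S\ne0,\qquad (MI^S)_k\ne1. \tag{2.5}$$

Indeed, after clearing denominators, these conditions say that certain polynomials in the $Q_t$ are nonzero. They hold when the $Q_t$ are diagonal sign matrices, since $M$ is then positive and diagonal. Such matrices meet every component of $O(n)^T$, so the zero sets have measure zero.

## 3 Mode competition at fixed width

Here we show that the stable sets are exactly the attractors of the network. We first average out the fast rotation, which turns forward propagation into gradient descent on a quartic potential. We then identify the possible limits. Constants in this section may depend on the weights.

**Theorem 1.** *Fix $n$ and $T$. The following hold almost surely.*

*(a) Let $C_W=1$. For Lebesgue-almost every input $x$, the vector $\sqrt{2\ell/(n+2)}\;y_\ell$ converges to a point of $\mathcal T_{S(x)}$ for some stable set $S(x)$. Every stable set occurs on a nonempty open set of inputs.*

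*(b) For each such $x$, the singular values of $\partial z^{(\ell)}/\partial x$ are within constant factors of $\ell^{-1/2-\beta_j}$, where $0\le\beta_1\le\dots\le\beta_n$. The number of vanishing $\beta_j$ equals the number of planes in $S(x)$.*

*(c) For each such $x$, if instead $C_W=1+\epsilon$ with $\epsilon>0$ sufficiently small, depending on $x$ and the weights, then*

$$\limsup_{\ell\to\infty}\ \operatorname{dist}\Big(\sqrt{\tfrac{2}{(n+2)\epsilon}}\;y_\ell,\ \mathcal T_{S(x)}\Big)=O(\sqrt\epsilon).$$

### 3.1 The averaged recursion

Let $C_W=1+\epsilon$ with $0\le\epsilon\le1$, and put $H_\ell(y)=\frac1{12}\sum_i(R_\ell y)_i^4$. Eq. (2.2) becomes

$$y_{\ell+1}=\sqrt{C_W}\,\big[y_\ell-\nabla H_\ell(y_\ell)\big]+O(\|y_\ell\|^5).$$

We have $H_{qT+t}=H_t\circ U^q$, and composition with $U$ is an orthogonal operator on the finite-dimensional space of quartic forms. Summing geometric series shows that $H_\ell$ has a mean $H$ and that $\Psi_\ell=\sum_{j<\ell}(H_j-H)$ is bounded. The mean is the average over $t$ of the $U$-invariant parts of the $H_t$.

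By rational independence, the invariant quartics are the quadratic forms in the energies. The invariant part is therefore obtained by averaging over independent rotations of the planes and sign changes of the lines. Under this averaging, the contributions of the modes to $(R_ty)_i$ are independent and symmetric. Their second moments are $I_k\xi_k/n$ and their fourth moments are $3\gamma_{kk}(I_k\xi_k/n)^2$. Hence

$$H(y)=\frac{I(y)^\top M\,I(y)}{4(n+2)}. \tag{3.1}$$

The change of variables $v_\ell=y_\ell+\nabla\Psi_\ell(y_\ell)$ is invertible on a small ball that does not depend on $\ell$. It gives

$$v_{\ell+1}=\sqrt{C_W}\,\big[v_\ell-\nabla H(v_\ell)\big]+O(\epsilon\|v_\ell\|^3+\|v_\ell\|^5).$$

All the maps are analytic with uniform bounds, so the remainder estimate can be differentiated. Define

$$\kappa_1=\tfrac12,\qquad\kappa_{\ell+1}=\frac{C_W\kappa_\ell}{1+2\kappa_\ell},\qquad w_\ell=\frac{v_\ell}{\sqrt{(n+2)\kappa_\ell}}.$$

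Then $\kappa_\ell$ decreases to $\epsilon/2$, and $\kappa_\ell=1/(2\ell)$ at criticality. On any bounded set, once $\kappa_\ell$ is small,

$$w_{\ell+1}=w_\ell-\kappa_\ell\nabla\Phi(w_\ell)+e_\ell(w_\ell),\qquad\|e_\ell\|_{C^1}\le C\kappa_\ell^2, \tag{3.2}$$

where

$$\Phi=\tfrac14I^\top MI-\tfrac12\mathbf 1^\top I,\qquad P_k\nabla\Phi(w)=\big((MI)_k-1\big)P_kw. \tag{3.3}$$

To leading order, the energies thus follow a competitive Lotka–Volterra system.

For comparison, averaging over independent layers would replace $M$ by its mean $\mathbf 1\mathbf 1^\top$. The minima of $\Phi$ would then fill the unit sphere, with $n-1$ flat directions. The corresponding value $\|z^{(\ell)}\|^2/n\sim(1+2/n)/(2\ell)$ is the corrected kernel found in Ref. [3].

### 3.2 Convergence to a stable set

Take $C_W=1$ and $x\ne0$. Since $|\tanh z|<|z|$ for $z\ne0$, compactness shows that $\|y_\ell\|$ decreases to zero. For large $\ell$,

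$$\|y_{\ell+1}\|^{-2}-\|y_\ell\|^{-2}=\frac{2\sum_i(R_\ell y_\ell)_i^4}{3\|y_\ell\|^4}+o(1)\in\Big[\frac1{2n},1\Big].$$

Thus $w_\ell$ eventually stays in a compact set that excludes the origin.

By Eq. (3.2), $\Phi(w_{\ell+1})=\Phi(w_\ell)-\kappa_\ell\|\nabla\Phi(w_\ell)\|^2+O(\kappa_\ell^2)$, so $\sum_\ell\kappa_\ell\|\nabla\Phi(w_\ell)\|^2<\infty$. The gradient changes by $O(\kappa_\ell)$ per step and $\sum\kappa_\ell=\infty$. It follows that $\nabla\Phi(w_\ell)\to0$.

A nonzero critical point supported on $S$ has energy vector $I^S$, and there are finitely many of these. Since the steps tend to zero, $I(w_\ell)$ converges to one of them. For $k\in S$, Eq. (3.3) shows that the direction of $P_kw_\ell$ changes by only $O(\kappa_\ell^2)$ per step. Hence $w_\ell$ converges.

At the limit, the Hessian of $\Phi$ splits into three parts:

- On a mode $k\notin S$, it is the scalar $(MI^S)_k-1$.
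- On the radial directions of the modes in $S$, it has entries $2\sqrt{I_k^SI_j^S}\,M_{kj}$.
- On the angular direction of each plane in $S$, it vanishes.

By Eq. (2.5), either $S$ is stable or the Hessian has a negative eigenvalue.

It remains to exclude the second case for almost every input. At such a critical point, let $A$ be the Hessian. Split $\mathbb R^n$ into spectral subspaces on which $A\le-a<0$ and $A\ge0$. Choose a ball around the point so small that, for large $\ell$, the difference $d$ of any two orbits in the ball evolves to $d'$ with

$$\|d'-(\mathbb I-\kappa_\ell A)d\|\le\tfrac18a\kappa_\ell\|d\|.$$

If the two components of $d\ne0$ satisfy $\|d_-\|\ge\|d_+\|$, then

$$\|d'_-\|\ge(1+\tfrac34a\kappa_\ell)\|d_-\|,\qquad\|d'_+\|\le(1+\tfrac14a\kappa_\ell)\|d_-\|.$$

The inequality $\|d_-\|\ge\|d_+\|$ persists, and $d_-$ grows until one orbit leaves the ball. Therefore the points at a large layer $\ell_0$ whose orbits never leave lie on a Lipschitz graph over a proper subspace. They form a null set. So does their preimage under $x\mapsto w_{\ell_0}$, which is a local diffeomorphism. Finitely many balls cover the unstable critical points, and a union over $\ell_0$ proves the first statement of (a).

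### 3.3 Basins and the Jacobian

Let $S$ be stable and $\Delta=\Phi-\Phi|_{\mathcal T_S}$. The Hessian is positive definite transverse to $\mathcal T_S$. Near $\mathcal T_S$, the quantities $\Delta$, $\|\nabla\Phi\|^2$ and $\operatorname{dist}(\cdot,\mathcal T_S)^2$ are therefore comparable, and

$$\Delta(w_{\ell+1})\le(1-c\kappa_\ell)\Delta(w_\ell)+C\kappa_\ell^2. \tag{3.4}$$

Once $\kappa_\ell$ is small, a fixed open neighborhood of $\mathcal T_S$ traps every orbit that enters it, and $\limsup\Delta(w_\ell)=O(\epsilon)$. Entry by a given layer is an open condition in $\epsilon$, which proves (c).

Now let $\epsilon=0$, and start an orbit in this neighborhood at a large layer $\ell_0=qT+1$. By periodicity, it is the orbit of the input $U^qy_{\ell_0}$, up to a shift in depth and the rotation $U^q$. That rotation preserves $\mathcal T_S$. This completes (a).

For (b), Eqs. (3.2) and (3.4) give $\|w_\ell-w_\infty\|=O(\ell^{-\delta})$ for some $\delta>0$. Hence

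$$\frac{\partial w_{\ell+1}}{\partial w_\ell}=\mathbb I-\frac{A}{2\ell}+E_\ell,\qquad\sum_\ell\|E_\ell\|<\infty,$$

where $A$ is the Hessian at $w_\infty$. Call its eigenvalues $2\beta_j$.

Take the $r$th exterior power of each factor and divide it by $\prod_{j\le r}(1-\beta_j/\ell)$. Without the $E_\ell$, these factors are contractions for large $\ell$, and their product has norm one. Starting from a sufficiently late layer, the $E_\ell$ change the product by at most $1/2$. The earlier layers contribute a fixed invertible matrix. The product of the top $r$ singular values of $\partial w_\ell/\partial x$ is therefore comparable to $\ell^{-\beta_1-\dots-\beta_r}$. Taking ratios and undoing the rescaling proves (b). ∎

## 4 Statistics of the competition matrix

From now on $n\to\infty$ with $T$ fixed. A given set of about $\log n$ modes will turn out to be stable with probability $e^{-\Theta(\log^2n)}$, which is too small for an ordinary central limit theorem to detect. In this section we prove a Gaussian approximation that works on this scale. We then estimate how strongly an outside mode can invade a small set.

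Put $\sigma_k=\sqrt{2/d_k}$, so that $\sigma_k=1$ for planes, and define $G$ by

$$M_{kj}=1+N^{-1/2}\sigma_k\sigma_jG_{kj}. \tag{4.1}$$

Let $Z$ be a symmetric matrix with independent centered Gaussian entries on and above the diagonal. Each has variance one, except that the diagonal entry of a line has variance $2/3$.

An event holds *with high probability* if its probability tends to one. It holds *overwhelmingly* if it fails with probability at most $e^{-c\log^3n}$. We write $X\prec y$ if $|X|\le y\log^Cn$ overwhelmingly. By hypercontractivity [5], a polynomial $F$ of degree $d$ in Gaussian variables satisfies $\|F\|_{L^q}\le q^{d/2}\|F\|_{L^2}$ for $q\ge2$. Taking $q=\log^3n$ gives $F\prec\|F\|_{L^2}$ when $d$ is bounded.

### 4.1 Small blocks are Gaussian

**Lemma 2.** *For each fixed set $K$ of at most $\log^2n$ modes, there is a coupling with $\|G_K-Z_K\|_F\prec n^{-1/2}$, uniformly in $K$.*

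*Proof.* For a vector $g$ indexed by the columns in $K$, put $\xi_k(g)=d_k^{-1}\sum_{a\in k}g_a^2$ and

$$h_{kj}(g)=\gamma_{kj}\xi_k\xi_j-\xi_k-\xi_j+1.$$

For $k\ne j$ this is $(\xi_k-1)(\xi_j-1)$. On the diagonal it is the second Laguerre polynomial in $\xi_k$ for a plane, and $(g^4-6g^2+3)/3$ for a line. For standard Gaussian $g$, these functions are orthogonal elements of the fourth Wiener chaos, and $h_{kj}/(\sigma_k\sigma_j)$ has the variance of $Z_{kj}$.

Let $q_{t,i}$ be row $i$ of $Q_t$, restricted to $K$. Since $\sum_i\xi_k(t,i)=n$, we have exactly

$$\frac n{n+2}M_{kj}-1=\frac1N\sum_{t,i}h_{kj}(\sqrt n\,q_{t,i}). \tag{4.2}$$

Represent these columns of $Q_t$ as $X_t(X_t^\top X_t)^{-1/2}$, where $X_t$ has independent standard Gaussian rows $g_{t,i}$. Then $\sqrt n\,q_{t,i}=(\mathbb I+\Gamma_t)g_{t,i}$ with $\|\Gamma_t\|\prec n^{-1/2}$.

Multiply Eq. (4.2) by $\sqrt N$ and expand in $\Gamma_t$. The linear term has coefficients $N^{-1/2}\sum_i\partial_ah_{kj}(g_{t,i})(g_{t,i})_b$. These are centered, because the third and first chaoses are orthogonal, so they are $\prec1$. The higher terms are $\prec\sqrt n\cdot n^{-1}$. Replacing $n/(n+2)$ by one costs the same order. Thus

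$$\sigma_k\sigma_jG_{kj}-N^{-1/2}\sum_{t,i}h_{kj}(g_{t,i})\prec n^{-1/2}.$$

We couple the last sum to a Gaussian by the martingale method of Ref. [6]. Let $h$ be the vector of the $h_{kj}$, each normalized to unit variance. Realize the $N$ rows as the endpoints of independent Brownian motions $B^i$ on $[0,1]$. Since $u^2h(B^i_u/\sqrt u)$ is a martingale, Itô's formula gives

$$F:=N^{-1/2}\sum_ih(B_1^i)=\int_0^1u^{3/2}\,\Sigma_u^{1/2}\,d\widetilde B_u,\qquad\Sigma_u=\frac1N\sum_i(Dh\,Dh^\top)(B^i_u/\sqrt u),$$

for a Brownian motion $\widetilde B$ on an enlarged space. The vector $F'=\int_0^12u^{3/2}d\widetilde B_u$ is standard Gaussian.

We have $\mathbb E\Sigma_u=4\mathbb I$, and the entries of $\Sigma_u$ are polynomials of degree six with variance $O(1/N)$. Also $\|\Sigma_u^{1/2}-2\mathbb I\|_F\le\frac12\|\Sigma_u-4\mathbb I\|_F$. Hypercontractivity and the Burkholder–Davis–Gundy inequality, at exponent $\log^3n$, give $\|F-F'\|\prec n^{-1/2}$. ∎

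A little smoothing lets us compare arbitrary events. Let $Z'$ be an independent copy of $Z$, put $\eta=n^{-1/4}$, and define $\widetilde G=\sqrt{1-\eta^2}\,G+\eta Z'$. By Lemma 2 and a union bound, with high probability

$$\max_{k,j}|G_{kj}|\le3\sqrt{\log n},\qquad\max_{k,j}|\widetilde G_{kj}-G_{kj}|\le n^{-1/5}. \tag{4.3}$$

**Corollary 3.** *Uniformly over $|K|\le\log^2n$ and Borel sets $\mathcal A$,*

$$\mathbb P(\widetilde G_K\in\mathcal A)=(1+o(1))\,\mathbb P(Z_K\in\mathcal A)+O(e^{-c\log^3n}).$$

*Proof.* The same smoothing leaves the law of $Z_K$ unchanged. Condition on the coupled pair from Lemma 2. Overwhelmingly, the two smoothed laws are Gaussians with equal covariance whose means are at most $n^{-1/5}$ standard deviations apart. Their log-likelihood ratio is then at most $n^{-1/6}$ in absolute value, overwhelmingly under either law. ∎

### 4.2 Every small set has a strong invader

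**Lemma 4.** *Fix $0<\delta<1$. With high probability, for every set $S$ of at most $4\log n$ modes and every unit vector $u$ supported on $S$, some plane $k\notin S$ satisfies*

$$(Gu)_k\le-(1-\delta)\sqrt{2\log n}.$$

*Proof.* By Eq. (4.3), restricting $u$ to a net of mesh $\log^{-2}n$ changes $(Gu)_k$ by $o(1)$. There are then $e^{O(\log^2n)}$ pairs $(S,u)$. It suffices to show for a fixed pair that, overwhelmingly, some plane has $(Gu)_k\le-(1-\delta/2)\sqrt{2\log n}+o(1)$.

Condition on the columns in $S$, and set

$$b_{t,i}=N^{-1/2}\sum_{j\in S}\frac{u_j}{\sigma_j}\big(\xi_j(t,i)-1\big),\qquad D_t=\operatorname{diag}(b_{t,1},\dots,b_{t,n}).$$

Each $D_t$ is traceless. Lemma 2 and its proof give $\max|b_{t,i}|\prec n^{-1/2}$ and $\sum b_{t,i}^2-1\prec n^{-1/2}$. For a plane $k\notin S$, Eq. (2.3) gives

$$(Gu)_k=\frac{n+2}2\sum_t\sum_q q^\top D_tq+o(1), \tag{4.4}$$

where $q$ runs over the two columns of $Q_t$ belonging to $k$.

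Generate the columns of $r=\lfloor n^{1-\delta/2}\rfloor$ further planes by Gram–Schmidt. Each new column of $Q_t$ is $q=(\mathbb I-\Pi)g/\|(\mathbb I-\Pi)g\|$, where $g$ is a fresh Gaussian vector and $\Pi$ projects onto the earlier columns. Simultaneously for all these vectors, $g^\top D_tg\prec1$. We claim that, overwhelmingly,

$$(n+2)\,q^\top D_tq=g^\top D_tg+o(1). \tag{4.5}$$

Suppose the error is at most one for all previous new columns. Summing over those columns and the columns in $S$ gives $\operatorname{tr}(D_t\Pi)\prec r/n+n^{-1/2}$. The quadratic form

$$g^\top\big[(\mathbb I-\Pi)D_t(\mathbb I-\Pi)-D_t\big]g$$

has conditional mean $-\operatorname{tr}(D_t\Pi)$ and standard deviation $O(\sqrt r\,\|D_t\|)$. It is therefore $\prec n^{-\delta/4}$. Also $\|(\mathbb I-\Pi)g\|^2/n-1\prec n^{-\delta/2}$. These bounds are the same at every step, which proves Eq. (4.5) by induction.

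Up to $o(1)$, the $r$ quantities in Eq. (4.4) are thus independent copies of $X=\sum b_{t,i}(E_{t,i}-1)$, where the $E_{t,i}$ are independent standard exponentials. For $\lambda=O(\sqrt{\log n})$, we have $\log\mathbb Ee^{\lambda X}=(1+o(1))\lambda^2/2$. The Gärtner–Ellis theorem gives

$$\mathbb P\big(X\le-(1-\delta/2)\sqrt{2\log n}\big)=n^{-(1-\delta/2)^2+o(1)}.$$

All $r$ copies miss this event with probability at most $\exp(-n^{\delta/5})$. ∎

## 5 Size and number of the attractors

Three factors determine the number of stable sets of size $s\asymp\log n$. There are about $n^s$ candidates. Positive definiteness costs a factor $e^{-\theta s^2}$, and resisting every invader costs a further $n^{-s/2}$. We make this count rigorous with a first moment for the upper bound and a truncated second moment for the lower bound.

**Theorem 5.** *Fix $T$, let $\mathcal N_s$ be the number of stable sets of size $s$, and put*

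$$\theta=\tfrac92-2\sqrt5+\tfrac14\log(2+\sqrt5)=0.38877\ldots$$

*As $n\to\infty$, in probability,*

$$\frac{\max\{s:\mathcal N_s>0\}}{\log n}\to\frac1{2\theta},\qquad\frac{\log\sum_s\mathcal N_s}{\log^2n}\to\frac1{16\theta}.$$

*Moreover, for each fixed $0<\alpha<1/(2\theta)$, in probability,*

$$\frac{\log\mathcal N_{\lfloor\alpha\log n\rfloor}}{\log^2n}\to\frac\alpha2-\theta\alpha^2.$$

Combining this with Theorem 1 gives the following, with high probability over the weights. For almost every input, all but $1.29\log n$ singular values of the critical Jacobian are eventually smaller than the largest by a power of the depth.

### 5.1 The cost of stability

Let $Z_s$ be an $s\times s$ principal block of $Z$, and put $e=\mathbf 1/\sqrt s$. For a fixed $a>0$, consider the set of symmetric matrices

$$\mathcal A=\big\{X:\ v^\top Xv\ge\|v\|^2\text{ for all }v\perp e,\quad\|Xe+as\,e\|\le s^{-2}\big\}. \tag{5.1}$$

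It is convex and invariant under permutations of the indices. The next estimate is proved in Appendix A.

**Lemma 6.** *Let $s\to\infty$.*

*(i) Uniformly for $0\le\tau\le Cs$, the probability that $Z_s$ has at most one eigenvalue below $-1$ and has operator norm at least $\tau$ is at most $\exp(-\theta s^2-\tau^2/4+o(s^2))$.*

*(ii) If all $s$ modes are planes, then $\mathbb P(Z_s\in\mathcal A)\ge\exp(-(\theta+a^2/4+o(1))s^2)$.*

### 5.2 Upper bounds

If $M_S$ is positive definite, Eq. (4.1) shows that $G_S$ has at most one negative eigenvalue. Apply Lemmas 2 and 6(i) with $s=\lceil3\log n\rceil$ and $\tau=0$. Since $3\theta>1$, with high probability no block of $M$ of this size is positive definite. Positive definiteness passes to sub-blocks, so every stable set has fewer than $3\log n$ modes.

For a stable set $S$ of size $s$, let $u$ be the unit vector with entries proportional to $\sigma_kI_k^S$. By Eqs. (2.4) and (4.1), $\sigma_k(Gu)_k$ equals a constant $\lambda$ on $S$ and exceeds $\lambda$ elsewhere. Lemma 4 forces $\lambda\le-(1-\delta)\sqrt{2\log n}$. Consequently,

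$$\|G_S\|^2\ge\lambda^2\sum_{k\in S}\sigma_k^{-2}\ge2(1-\delta)^2(s-1)\log n. \tag{5.2}$$

For $\delta\log n\le s\le3\log n$, count the sets that satisfy Eq. (5.2) and for which $G_S$ has at most one negative eigenvalue. By Lemmas 2 and 6(i), their expected number is at most

$$\exp\Big(s\log n-\tfrac12(1-\delta)^2s\log n-\theta s^2+o(\log^2n)\Big).$$

There are at most $e^{\delta\log^2n}$ smaller sets. Markov's inequality, followed by $\delta\to0$, proves all the upper bounds in Theorem 5, since the maximum of $\alpha/2-\theta\alpha^2$ is $1/(16\theta)$.

### 5.3 Lower bounds

Fix $0<\alpha<1/(2\theta)$ and let $s=\lfloor\alpha\log n\rfloor$. Choose $a>a'>\sqrt{2/\alpha}$ and $\delta>0$ so that $(\theta+a^2/4)\alpha<1-2\delta$. We search among sets consisting of $s$ planes. With $p_0=\mathbb P(Z_s\in\mathcal A)$, Lemma 6(ii) gives

$$-\log p_0\le(1-2\delta)s\log n.$$

**Truncation.** Let $\pi$ be the law of $Z_s$ conditioned on $\mathcal A$. For a subset $J$ of $r\ge1$ indices, the marginal of $\pi$ on the block $J$ has density

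$$L_J=\mathbb P(Z_s\in\mathcal A\mid Z_J)/p_0$$

with respect to Gaussian measure.

We use Shearer's inequality for relative entropy [7]. It states that if a random set of coordinates contains each coordinate with probability at most $q$, then the mean relative entropy of the marginal, with respect to a product measure, is at most $q$ times the total. A uniformly chosen $J$ contains each matrix entry with probability at most $r/s$. By permutation symmetry,

$$\mathbb E_\pi\log L_J\le(1-2\delta)r\log n. \tag{5.3}$$

We next show that $\log L_J$ rarely exceeds its mean by much. Let $X$ be the vector of the $D=r(r+1)/2$ entries of the block, and let $f$ be its Lebesgue density under $\pi$. Then

$$\log L_J=\log f(X)+\tfrac12\|X\|^2+\text{const}.$$

By Prékopa's theorem, $L_J$ is log-concave. Two concentration bounds therefore apply:

$$\pi\big(\|X\|\ge\mathbb E_\pi\|X\|+t\big)\le e^{-t^2/2},\qquad\pi\big(\log f\ge\mathbb E_\pi\log f+t\big)\le e^{-t^2/(2D)}.$$

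The first is Gaussian concentration for strongly log-concave measures. The second holds for every log-concave density on $\mathbb R^D$ [8].

The entropy variational inequality, applied to $\|X\|^2/4$, gives

$$\mathbb E_\pi\|X\|^2\le4\,\mathbb E_\pi\log L_J+2D\log2=O(r\log n).$$

Outside an event of $\pi$-probability $2s^{-3r}$, the variable $\log L_J$ thus exceeds its mean by at most $O(r\sqrt{\log n\log s})=o(r\log n)$. A union bound over $J$ shows that

$$\mathcal A'=\mathcal A\cap\big\{L_J\le n^{(1-\delta)|J|}\text{ for all nonempty }J\big\}$$

has Gaussian probability $(1-o(1))p_0$.

**Second moment.** If $S$ and $S'$ intersect in a set $J$ of size $r$, then $Z_S$ and $Z_{S'}$ are independent given $Z_J$. Hence

$$\mathbb P(Z_S\in\mathcal A',\,Z_{S'}\in\mathcal A')=\mathbb E\big[\mathbb P(Z_S\in\mathcal A'\mid Z_J)^2\big]\le p_0^2\,n^{(1-\delta)r}.$$

The fraction of pairs with overlap $r$ is at most $(3s^2/n)^r$, and $\sum_{r\ge1}(3s^2n^{-\delta})^r\to0$. Corollary 3 transfers both moments to $\widetilde G$. Its additive error is negligible because $p_0\ge e^{-O(\log^2n)}$.

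By Chebyshev's inequality, the number of sets with $\widetilde G_S\in\mathcal A'$ is asymptotic to its mean with high probability. That mean is at least

$$\exp\Big[\big(\alpha-(\theta+a^2/4)\alpha^2-o(1)\big)\log^2n\Big]. \tag{5.4}$$

Discard $S$ if some $k\notin S$ has $\sigma_ks^{-1}\sum_{j\in S}\widetilde G_{kj}\le-a'$. By Corollary 3 applied to $S\cup\{k\}$, the expected number discarded, divided by the mean count, is

$$O\big(ne^{-sa'^2/2}+e^{-sa'^2/4}\big)+o(1)=o(1).$$

The two terms account for planes and lines respectively. The bound (5.4) therefore holds for the remaining sets.

**Stability.** Suppose Eq. (4.3) holds, and let $S$ be a remaining set. The quadratic form of $G_S$ is at least $1/2$ on unit vectors in $e^\perp$, and $\|G_Se+as\,e\|\le2s^{-2}$. Solving a linear system on $e^\perp$ produces $p=\mathbf 1/s+\zeta$ with

$$\zeta\perp e,\qquad\|\zeta\|\le4s^{-5/2},\qquad G_Sp=\lambda\mathbf 1,\qquad\lambda=-a+o(1).$$

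In particular $p>0$ and $M_Sp=(1+\lambda/\sqrt N)\mathbf 1$. The form $M_S$ is positive on $p$ and on $e^\perp$, and these are $M_S$-orthogonal. So $M_S$ is positive definite, and $I^S$ is a positive multiple of $p$. For $k\notin S$, we have $\sigma_k(Gp)_k\ge-a'-o(1)>\lambda$, which is the last condition in Eq. (2.4).

Every remaining set is therefore stable. Letting $a\downarrow\sqrt{2/\alpha}$ in Eq. (5.4) gives the exponent $\alpha/2-\theta\alpha^2$. The choices $\alpha=1/(4\theta)$ and $\alpha\uparrow1/(2\theta)$ give the other two lower bounds. ∎

### 5.4 Relation to previous work

The finite-width analyses in Refs. [3,4] assume independent layers. So do the recent studies of correlation flow [9] and of the finite-width shift of the edge of chaos [10]. The mean-field theory of recurrent networks in Ref. [11] is derived by treating the weights as untied. Theorems 1 and 5 describe a regime that such calculations cannot see, because averaging the layers independently removes the fluctuations of $M$. We know of no earlier determination of the attractors of these networks.

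The reduction in Sec. 3.1 is classical averaging, and equations of the form (3.3) go back to Lamb's theory of mode competition in lasers [12]. The argument in Sec. 3.2 is a version of saddle avoidance with vanishing step sizes; compare Ref. [13].

Stable sets are the supports of strict local minima of $p^\top Mp$ on the simplex. Kingman [14] studied the corresponding problem for independent uniform entries in population genetics and bounded the support size by $O(\sqrt n)$. Pittel [15] extended this to a class of densities on $[0,1]$ and conjectured a polylogarithmic size. The entries of our matrix are dependent and asymptotically Gaussian. As a by-product, taking $G=Z$ in this section proves Theorem 5 for Kingman's model with independent standard Gaussian entries, for which Lemma 4 follows directly from independence.

The calculation of $\theta$ follows the hard-wall Coulomb gas method of Dean and Majumdar [16]. They found the rate $\frac14\log3$ for a matrix from the Gaussian orthogonal ensemble (GOE) to be positive definite. Our rate is larger because the diagonal of $Z$ has half the GOE variance.

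## 6 Conclusion and outlook

Orthogonality alone does not keep a critical tanh network well conditioned at all depths. If its layers repeat with any fixed period, then at large width and infinite depth almost every input is sent to one of quasi-polynomially many attractors, each supported on $O(\log n)$ modes. The leading constants are the same for every period.

The effect is slow. Eq. (4.3) and the Hessian in Sec. 3.2 show that all but one of the exponents $\beta_j$ are $O(\sqrt{\log n/n})$. At criticality, these power laws separate the singular values appreciably only when $\log L\gtrsim\sqrt{n/\log n}$. Slightly above criticality, the effective time $\sum_\ell\kappa_\ell$ grows like $\epsilon L/2$ instead of $\frac12\log L$, so recurrent networks in that regime are the natural place to look for condensation. We have not bounded the transient or the admissible $\epsilon$ in terms of $n$.

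Two further questions remain. Theorem 5 counts attractors without weighting them by their basins, so it gives only an upper bound on the number of modes selected by a typical input. It would also be useful to know whether training with shared weights preserves these attractors or removes them.

## A Proof of Lemma 6

A GOE matrix has off-diagonal variance one and diagonal variance two. Its eigenvalue density is

$$C_s\prod_{i<j}|\lambda_i-\lambda_j|\;e^{-\sum_i\lambda_i^2/4},$$

where $\log C_s=-\frac{s^2}4\log s+\frac38s^2+O(s\log s)$. The empirical law of $\lambda_i/\sqrt s$ satisfies a large deviation principle in the weak topology [17], with speed $s^2$ and good rate function

$$\mathcal J(\nu)=\frac14\int x^2d\nu-\frac12\iint\log|x-y|\,d\nu\,d\nu-\frac38.$$

Appendix B shows that

$$\theta=\min_{\nu\text{ on }[0,\infty)}\Big[\mathcal J(\nu)+\frac14\Big(\int x\,d\nu\Big)^2\Big], \tag{A.1}$$

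and that the minimizer is a compactly supported density $\rho$ of finite entropy. Call its mean $\mu$.

**(i)** The density of $Z_s$ relative to the GOE is at most

$$3^{s/2}e^{-\sum_kX_{kk}^2/4}\le3^{s/2}e^{-(\operatorname{tr}X)^2/(4s)}.$$

We may assume $\|Z_s\|\le s^{5/4}$, since the complement has probability at most $e^{-cs^{5/2}}$.

Integrate out the eigenvalue of largest modulus. Its Vandermonde factors and the ratio $C_s/C_{s-1}$ are at most $e^{O(s\log s)}$, so it contributes at most $e^{-\tau^2/4+O(s\log s)}$. The other eigenvalues are left with the GOE density of size $s-1$. Let $\nu$ be their rescaled empirical law.

Fix $\varepsilon>0$. On the event in question, the negative eigenvalues have total modulus at most $s+s^{5/4}=o(s^{3/2})$. For large $s$, it follows that

$$\nu((-\infty,-\varepsilon))\le\varepsilon,\qquad\frac{(\operatorname{tr}X)^2}{4s}\ge(1-\varepsilon)\frac{s^2}4\Big(\int x_+\,d\nu-\varepsilon\Big)_+^2.$$

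The first condition defines a closed set of measures, and the functional on the right is lower semicontinuous. Apply the upper bound in Varadhan's lemma and let $\varepsilon\downarrow0$. Because $\mathcal J$ is good, the resulting infima converge to (A.1). This proves (i).

**(ii)** For any law supported on $\mathcal A$, its relative entropy with respect to the law of $Z_s$ is an upper bound on $-\log\mathbb P(Z_s\in\mathcal A)$. We construct such a law.

Take $Xe$ uniform in the ball allowed by Eq. (5.1). Independently, let the compression $Y$ of $X$ to $e^\perp$ have Haar eigenvectors and eigenvalues $1+\sqrt s\,x_j$, where the $x_j$ are independent samples from $\rho$.

Under the GOE, $Xe$ is Gaussian with covariance $\mathbb I+ee^\top$, and $Y$ is an independent GOE matrix. Using the eigenvalue density above, the relative entropy of our law with respect to the GOE is

$$\tfrac14a^2s^2+\mathcal J(\rho)s^2+o(s^2).$$

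Changing the reference law to that of $Z_s$ adds $\frac14\mathbb E\sum_kX_{kk}^2-\frac s2\log2$. Extend $Y$ by zero on $e$. Then $X_{kk}=Y_{kk}+O(1)$. By rotation invariance, $Y_{kk}$ has mean $\mu\sqrt s+O(1)$ and variance $O(1)$. The added term is therefore $\frac14\mu^2s^2+o(s^2)$, and Eq. (A.1) proves (ii). ∎

## B Evaluation of $\theta$

Let $\omega=\sqrt5-2$, so that $\omega^2=1-4\omega$. Define

$$b=4\sqrt\omega,\qquad\mu=\frac{1-3\omega}{\sqrt\omega},\qquad\rho(x)=\frac1{2\pi}\sqrt{\frac{b-x}x}\,\Big(x+\frac b2+\mu\Big)\quad(0<x<b).$$

Beta integrals give

$$\int\rho=\frac{3b^2}{16}+\frac{b\mu}4=1,\qquad\int x\rho=\frac{b^2(b+\mu)}{16}=\mu,\qquad m_2:=\int x^2\rho=3-10\omega.$$

The Stieltjes transform of $\rho$ is

$$\int\frac{\rho(y)\,dy}{z-y}=\frac12\Big[z+\mu-\sqrt{\frac{z-b}z}\,\Big(z+\frac b2+\mu\Big)\Big].$$

It follows that the first variation of the functional in Eq. (A.1),

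$$V(x)=\frac{x^2}4+\frac{\mu x}2-\int\log|x-y|\,\rho(y)\,dy,$$

equals a constant $V_0$ on $(0,b)$ and increases for $x>b$. The functional is convex on probability measures, so $\rho$ is a minimizer.

The arcsine law on $[0,b]$ has mean $b/2$, second moment $3b^2/8$, and constant logarithmic potential $\log(b/4)$ on that interval. Averaging $V$ against it gives

$$V_0=1-\tfrac32\omega-\tfrac12\log\omega.$$

Averaging $V$ against $\rho$ gives $\iint\log|x-y|\,\rho(x)\rho(y)\,dx\,dy=m_2/4+\mu^2/2-V_0$. The minimum in Eq. (A.1) is therefore

$$\frac{m_2}8+\frac{V_0}2-\frac38=\frac12-2\omega-\frac14\log\omega=\frac92-2\sqrt5+\frac14\log(2+\sqrt5).$$
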